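# A Short Proof that Global k-Means Can Miss the Optimum Wherever the New Center Is Placed

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hansen, Ngai, Cheung and Mladenović (2005) showed that, for every dimension $d\ge 1$ and every number of clusters $M\ge 3$, there are data on which k-means cannot reach an optimal $M$-partition from the centroids of an optimal $(M-1)$-partition and one further center, however that center is chosen. Their proof examines ten cases for its position. We give a proof in which that position plays no role. It uses $M+3$ points on a line and one invariant, which follows from the triangle inequality: every partition visited by k-means refines the optimal $(M-1)$-partition. The argument covers all $d\geq 1$, all $M\geq 3$ and all ways of breaking ties at once.

**Keywords:** Clustering; k-means; Global k-means; Minimum sum-of-squares; Counterexample.

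## 1. Introduction

A basic task of cluster analysis is to divide a finite set $X\subset\mathbf R^d$ into a given number of compact groups. In minimum sum-of-squares clustering, the *error* of a cluster $C$ with centroid $m(C)$, and that of a partition $P$ of $X$, are

$$\sigma^2(C)=\sum_{x\in C}\|x-m(C)\|^2,\qquad f(P)=\sum_{C\in P}\sigma^2(C).$$

An *$M$-partition* has $M$ nonempty clusters. It is *optimal* if no $M$-partition has smaller error. A partition $P$ *refines* a partition $Q$ if each cluster of $P$ lies within a cluster of $Q$.

The k-means heuristic (MacQueen 1967; Lloyd 1982) reduces $f$ by local search from a set of initial centers. In the global k-means method of Likas, Vlassis and Verbeek (2003), these are the centroids already found for $M-1$ clusters, together with one new center. The method was motivated by the assumption that, if the old centroids are optimal, some position of the new center leads to an optimal $M$-partition. The main theorem of Hansen et al. (2005) refutes this for all $d\ge1$ and $M\ge3$.

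This note gives a simpler, self-contained proof of that theorem. It exhibits an instance in which:

(i) no optimal $M$-partition refines the optimal $(M-1)$-partition;

(ii) k-means, started as above, produces only such refinements.

Section 2 recalls the heuristic and discusses earlier work. Section 3 contains the instance and the whole proof, and Section 4 concludes. The Appendix treats a supplement that the theorem does not need.

## 2. The k-Means Heuristic and Earlier Counterexamples

Given a finite set of centers in $\mathbf R^d$, k-means alternates two steps:

(i) *Allocation.* Each point of $X$ is assigned to a nearest center. The nonempty clusters so formed are the current partition.

(ii) *Location.* Each center that received points is moved to their centroid.

We allow ties to be broken in any way. A center that receives no point may be kept, deleted or moved anywhere.

Hansen et al. (2005, Appendix) prove their theorem with nine points on a line and $M=3$. They fix a rule for ties, divide the positions of the new center on the line into ten intervals, and tabulate the outcome of k-means for each. A closing remark passes to larger $M$ and $d$. No other proof of the theorem is known to us. Cuong, Yao and Yen (2019, Example 3.2) give four points on which a related incremental method fails, but that example concerns $M=2$ and particular candidates for the new center.

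Several ingredients below are borrowed. Examples 2 and 4 of Hansen et al. already consist of two groups on a line whose optimal 3-partition bridges the gap between them. Adding remote points to increase $M$ is also their device, as is the duplication and perturbation of points used in the Appendix. That wide gaps can trap k-means is a familiar idea, applied to random initialization by Awasthi et al. (2015, Section 5) and by Hong, Qian, Chen and Zhang (2022). The contribution here is to choose the groups so that a trapping argument applies even though the optimum bridges the gap. This removes the enumeration.

## 3. A Small Instance with a Gap that Cannot Be Crossed

Fix $d\ge1$ and $M\ge3$, and identify the first coordinate axis of $\mathbf R^d$ with $\mathbf R$. The data lie on this axis, but centers may lie anywhere in $\mathbf R^d$.

**Example 1** *Let $X=A\cup B\cup F$, where*

$$A=\{-40,-12,-11\},\qquad B=\{11,12,40\},\qquad F=\{100j : j=1,\dots,M-3\},$$

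*so that $F$ is empty when $M=3$. Let $Q$ be the $(M-1)$-partition formed by $A$, $B$ and the singletons of $F$.*

The centroid of $B$ is $21$, which is less than twice its smallest point. We have $\sigma^2(A)=\sigma^2(B)=10^2+9^2+19^2=542$, so $f(Q)=1084$. Each point of $F$ is at distance at least $60$ from all other points of $X$.

**Proposition 1** *In Example 1, $Q$ is the only optimal $(M-1)$-partition, and no optimal $M$-partition refines $Q$.*

*Proof.* A cluster containing a point of $F$ and another point has error at least $60^2/2>f(Q)$. So an optimal $(M-1)$-partition isolates the points of $F$ and divides $A\cup B$ into two clusters. Choose one of these with $n\le3$ points, and let $s$ be their sum. The other has sum $-s$, so the error is

$$\sum_{x\in A\cup B}x^2-\left(\frac{s^2}{n}+\frac{s^2}{6-n}\right).$$

For $n=1,2,3$ the largest values of $|s|$ are $40$, $52$, $63$, for which the term in parentheses is $1920$, $2028$, $2646$. The error is therefore least exactly when $n=3$ and $|s|=63$, that is, when the two clusters are $A$ and $B$.

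An $M$-partition refining $Q$ splits only one cluster of $Q$. It thus keeps $A$ or $B$ whole and has error at least $542$. But the cluster $\{-12,-11,11,12\}$, with the other $M-1$ points as singletons, gives an $M$-partition of error $2(11^2+12^2)=530$. □

**Proposition 2** *In Example 1, let $P$ refine $Q$. If a finite set of centers in $\mathbf R^d$ includes the centroids of $P$, then any allocation step with these centers gives a partition that refines $Q$.*

*Proof.* Let $r(x)$ be the distance from $x$ to the nearest centroid of $P$. Then $r(x)=0$ for $x\in F$.

The centroid $21$ of $B$ is a weighted average of the centroids of the clusters of $P$ within $B$. So one of them, $m$, satisfies $11\le m\le21$. For $x\in B$ this gives $0<m<2x$, hence $r(x)\le|x-m|<x$. By symmetry, $r(x)<|x|$ for all $x\in A\cup B$. It follows that

$$r(x)+r(x')<\|x-x'\|\quad\text{whenever $x,x'$ lie in different clusters of $Q$.}\tag{1}$$

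Indeed, if one point is in $A$ and the other in $B$, the right side equals $|x|+|x'|$. Otherwise one point is in $F$, so the left side is below $40$ and the right side is at least $60$.

If $x$ and $x'$ are assigned to the same center $z$, then $z$ is a nearest center for both, and

$$\|x-x'\|\le\|x-z\|+\|x'-z\|\le r(x)+r(x').$$

By (1), they lie in the same cluster of $Q$. □

The theorem of Hansen et al. (2005, Theorem 1) now follows.

**Theorem 1** *Let $d\ge1$ and $M\ge3$. There is a set of $M+3$ distinct points of $\mathbf R^d$ with the following property. For every $y\in\mathbf R^d$, if k-means is started from $y$ and the centroids of an optimal $(M-1)$-partition, then none of its iterations gives an optimal $M$-partition.*

*Proof.* Take Example 1. By Proposition 1, the initial centers include the centroids of $Q$. At each later allocation step, the centers include the centroids of the preceding partition. By Proposition 2 and induction, every partition obtained refines $Q$. By Proposition 1, none is an optimal $M$-partition. □

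Hansen et al. also note that their instance forces an excess error of $3.10\%$, and that it can be perturbed off the line. The argument above gives both kinds of supplement, as the Appendix shows.

**Proposition 3** *Let $d\ge1$, $M\ge3$ and $1\le\lambda<3/2$. There is a set of $d(M+3)$ points in general position in $\mathbf R^d$ on which every partition obtained by k-means, started as in Theorem 1, has error greater than $\lambda$ times that of an optimal $M$-partition.*

## 4. Conclusions

In Example 1, any subdivision of $A$ and $B$ leaves a centroid close to each side of the gap between them. No center can then attract points from both sides, although an optimal $M$-partition requires this. The proof therefore needs no list of positions for $y$, no computed run of k-means, no rule for ties and no separate passage to larger $M$ or $d$. It also shows that relocating the centers of empty clusters does not help on this instance.

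## Appendix

**Proof of Proposition 3.**

For $c\ge11$, take

$$B=\{c,\ c+1,\ 4c-4\},\qquad A=-B,\qquad F=\{10cj: j=1,\dots,M-3\}.$$

Define $X$ and $Q$ as before. Let $P'$ be the $M$-partition formed by $\{\pm c,\pm(c+1)\}$ and singletons. The centroid of $B$ is $2c-1$, and

$$\sigma^2(B)=6c^2-18c+14,\qquad f(P')=4c^2+4c+2.$$

Fix $c$ so large that $\sigma^2(B)>\lambda f(P')$. Then:

(a) $f(Q)<f(P)$ for every other $(M-1)$-partition $P$;

(b) $f(P)>\lambda f(P')$ for every refinement $P$ of $Q$ with at most $M$ clusters;

(c) inequality (1) holds for every refinement $P$ of $Q$.

For (a), follow the proof of Proposition 1. Points of $F$ are more than $6c$ from all others, and $(6c)^2/2>12c^2>f(Q)$. The three values to compare are now $\frac65(4c-4)^2$, $\frac34(5c-3)^2$ and $6(2c-1)^2$. The last is strictly the largest, since $4c-4<2(2c-1)$ and $5c-3<\frac52(2c-1)$. For (b), such a partition keeps $A$ or $B$ whole. For (c), follow the proof of Proposition 2 with $c\le m\le2c-1$, and with $4c$ and $6c$ in place of $40$ and $60$.

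Next, superpose $d$ labeled copies of $X$, and extend $Q$ and $P'$ by keeping the copies of each point together. The errors of their clusters are multiplied by $d$, and the proofs of (b) and (c) are unchanged.

To check (a), let $e$ be the original error of $Q$, and let $P$ be an $(M-1)$-partition of the enlarged instance. On each copy of $X$, $P$ induces a partition into at most $M-1$ clusters. Its error is at least $e$, with equality only for $Q$, because a partition of $X$ with fewer than $M-1$ clusters can be strictly improved by splitting one. A centroid is the unique point minimizing the sum of squared distances to its cluster. Hence $f(P)\ge de$, and equality forces every point to have the same centroid in $P$ as in $Q$. In that case $P$ refines $Q$ and has as many clusters, so $P=Q$.

Finally, regard partitions as partitions of the labels. Then (a), (b) and (c) are finitely many strict inequalities between continuous functions of the coordinates. They survive every sufficiently small perturbation, and we choose one that puts the points in general position.

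By (a), the initial centers include the centroids of $Q$. By (c), the last paragraph of the proof of Proposition 2 applies, so by induction every partition obtained refines $Q$. By (b), its error exceeds $\lambda f(P')$, which is at least $\lambda$ times the optimal error. □
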